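# The sharp isometry threshold for deterministic sparse adaptive filtering with small memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive greedy algorithm SpAdOMP estimates an $s$-sparse system of length $N$ with linear complexity. Its steady-state bound is approximate, assumes a stationary input and small isometry constants, and contains an excess term caused by the LMS step. We give another algorithm, with $O(N)$ storage and $O(N)$ operations per sample, whose steady-state error is at most a constant times the weighted noise level. Input and noise are arbitrary, provided that the exponentially weighted isometry constant of order $ts$ is eventually bounded by a known $\delta<\sqrt{1-1/t}$, for an integer $t\ge2$ and a forgetting factor below one. This threshold cannot be raised. For every larger $\delta$, a deterministic filter needs $\Omega(s^2)$ bits of memory or $e^{\Omega(s)}$ samples in the worst case, when $s$ is large, $N\ge2ts$ and the forgetting window is at least a large multiple of $s\log(eN/s)$.

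**Index Terms**—Adaptive filters, compressed sensing, restricted isometry, memory lower bounds.

## I. INTRODUCTION

Multipath channels, echo paths and polynomial models of power amplifiers have many candidate coefficients, of which few are significant. A receiver must estimate them as the samples arrive, usually without room for a covariance matrix. Its regressors may be strongly dependent, and in recursive models they contain past noise.

When all data are stored, sparse estimation is governed by the Restricted Isometry Property (RIP). Greedy methods such as CoSaMP [2] and Subspace Pursuit [3] succeed if the isometry constants are small enough. For $\ell_1$-minimization the exact condition is known: Cai and Zhang [4] proved that $\delta_{ts}<\sqrt{1-1/t}$ suffices for $t\ge4/3$ and that the method can fail above this value. Davies and Gribonval [5] had found the counterexample for $t=2$. All these methods use the same matrix many times.

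Mileounis et al. [1] turned CoSaMP into the adaptive algorithm SpAdOMP and analyzed it approximately under an Exponentially-weighted RIP (ERIP). Chouvardas et al. [6] extended the approach to networks, again with an averaging approximation. Mukhopadhyay [7] studied hard thresholding with sequentially arriving matrices. Multistage stochastic methods [8], [9] have rigorous guarantees for independent data, which Fort et al. [10] recently extended to weakly dependent data. Yang and Sun [11] allow arbitrary sparse condition numbers by enlarging the support and storing $O(N^2)$ numbers.

This paper asks what the ERIP alone allows a filter with little memory to do. With $\delta_*=\sqrt{1-1/t}$ and $t\ge2$ an integer, the answers are as follows.

1. If the ERIP constants of order $ts$ are eventually at most $\delta<\delta_*$, an algorithm of linear complexity converges geometrically to a constant multiple of the noise level (Theorem 1). There is no statistical assumption, approximation or excess term. It suffices that $\delta_{2s}\le0.707$ or that $\delta_{4s}\le0.866$, whereas the analysis in [1] needs $\delta_{2s}<0.172$.
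2. If $\delta>\delta_*$, every deterministic filter with $o(s^2)$ bits of memory fails for exponentially long on some admissible stream, whatever its computing power (Theorem 2). This holds for large $s$, $N\ge2ts$ and sufficiently long forgetting windows.

Thus $\delta_*$, known as the limit of one convex program, limits all deterministic filters with small memory.

Section II formulates the problem and reviews the closest results. Section III presents the algorithm and its error bound, Section IV the converse, and Section V the conclusions. The longer proofs are in the Appendices.

## II. GREEDY METHODS AND THE SPADOMP BOUND

We observe
$$y(n)=\phi^T(n)c+\eta(n),\qquad n=1,2,\dots,$$
where $\phi(n)\in\mathbb C^N$ is known and $c$ has at most $s$ nonzero entries. The estimate at time $n$ is $c(n)$. Unmarked norms are Euclidean for vectors and spectral for matrices. The operator $H_s$ keeps $s$ entries of largest modulus, and $\operatorname{sgn}(w)_i=w_i/|w_i|$. Throughout, $0/0=0$.

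Fix a forgetting factor $0<\lambda<1$ and put
$$\Psi(n)=\sum_{i\le n}\lambda^{n-i}\phi^*(i)\phi^T(i),\qquad \nu(n)^2=\sum_{i\le n}\lambda^{n-i}|\eta(i)|^2 .$$
The noise level $\nu(n)$ is denoted $\|D^{1/2}(n)\eta(n)\|_{\ell_2}$ in [1].

**Definition 1** ([1]). *The ERIP constant $\delta_k(\lambda,n)$ is the least $\delta$ such that $|z^H\Psi(n)z-\|z\|^2|\le\delta\|z\|^2$ for all $k$-sparse $z$.*

The RIP constant of a matrix $A$ is defined in the same way from $A^HA$. If it is at most $\delta$ at order $k$, and $u,v$ are supported on a common set of $k$ indices, then
$$|\langle Au,Av\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|. \tag{1}$$

### A. The SpAdOMP bound

For a stationary input with nonsingular covariance, Theorem 1 of [1] states that for large $n$
$$\|c-c(n)\|\lesssim C_1\nu(n)+C_2\|\phi_{|\Lambda}(n)\|\,|e_o(n)|. \tag{2}$$
Here $\Lambda$ is the working support and $e_o$ is the error of the Wiener filter. The derivation replaces instantaneous outer products by their mean and treats slowly varying quantities as constant.

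Its sufficient condition is $\Delta(n)>0$, with $\Delta$ defined in [1, (37)]. In the notation used there, this implies $\alpha(n)<1$ for step sizes with $\mu\lambda_M\le1$. Since $\alpha(n)\ge4\delta_{2s}/(1-\delta_{2s})^2$, it forces $\delta_{2s}<3-2\sqrt2<0.172$.

### B. Related guarantees

For a fixed matrix, Zhao and Luo [12] prove recovery by iterative hard thresholding when $\delta_{3s}<0.618$ and by CoSaMP when $\delta_{4s}<0.5102$. The corresponding values of $\delta_*$ are about $0.816$ and $0.866$. We reach these values while reading each sample once.

Memory–sample tradeoffs for regression with random regressors appear in [13]–[15]. Dagan et al. [16] proved that finding an approximate null vector in one pass takes quadratic memory, even with randomization. Our converse also hides a null vector. It must do so through exponentially many windows, each of which already determines the sparse parameter, and at the exact isometry threshold.

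## III. ADAPTIVE SHRINKAGE PURSUIT

Fix an integer $t\ge2$ with $ts\le N$, and let $0\le\delta<\delta_*$. Set
$$\omega=\frac{\delta_*-\delta}{2\delta_*},\qquad L=\Big\lceil\frac4{(\delta_*-\delta)(1-\lambda)}\Big\rceil,\qquad W=(1-\lambda)L,$$
$$\mu=\frac{\omega^3}{2880},\qquad K=\Big\lceil\frac{60\log(eN/s)}{\mu\,\omega^{3/2}}\Big\rceil,\qquad P=2KL .$$
The stream is cut into *blocks* of $L$ samples and *epochs* of $P$ samples. We use the shrinkage function
$$\sigma(x)=\log\Big(1-\frac sN+\frac sNe^{x}\Big),\qquad x\ge0,$$
and apply it to vectors by $\sigma(p)_i=\operatorname{sgn}(p_i)\sigma(|p_i|)$.

Table I describes one epoch of the algorithm, which we call Adaptive Shrinkage Pursuit (AdSP). Initially $z=0$, and $c(n)$ is the value of $z$ after sample $n$.

**TABLE I. One epoch of AdSP**

| Step | Operation | Role |
|---|---|---|
| 1 | Over $K$ blocks, form $R^2=(KW)^{-1}\sum\lvert y(n)-\phi^T(n)z\rvert^2$. Set $p=0$. | Measure the error |
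| | **For** $k=1,\dots,K$, do steps 2–4 | |
| 2 | $w_k=z+(R/\sqrt s)\,\sigma(p)$ | Shrink |
| 3 | Over the next block, with $v(n)=y(n)-\phi^T(n)w_k$, form $q=W^{-1}\sum\phi^*(n)v(n)$ and $\rho^2=W^{-1}\sum\lvert v(n)\rvert^2$ | Form the proxy |
| 4 | $g_k=(3\sqrt s/\omega)\,q/\rho-\operatorname{sgn}(w_k)$, then $p\leftarrow p+\mu g_k$ | Accumulate |
| 5 | After the loop, $z\leftarrow H_s\big(K^{-1}\sum_kw_k\big)$ | Prune |

All sums are running sums, and $H_s$ takes linear time. AdSP therefore stores $O(N)$ numbers and performs $O(N)$ operations at every sample, counting an elementary function as one operation. It needs no knowledge of the noise level or of $\|c\|$.

Steps 2–4 are mirror descent. Alternating mirror descent with pruning follows [9], and restarting on a sharp recovery objective follows [17], [18]. The function $\sigma$ interpolates between soft thresholding, as in the linearized Bregman filter [19], and exponentiated gradient, in the spirit of [20]. This choice halves the error in $O(\log(eN/s))$ blocks. The $\ell_1$ analysis in [18] gives $O(s\log N)$ passes over a fixed matrix.

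### A. Blocks inherit the isometry

Let $A$ be the matrix with rows $W^{-1/2}\phi^T(i)$, $n-L<i\le n$. We call it the *block matrix*.

**Lemma 1.** *If $\delta_{ts}(\lambda,i)\le\delta$ for $n-L\le i\le n$, then the RIP constant of $A$ of order $ts$ is at most $\delta+\delta(\delta_*-\delta)/2$, which is less than $(1-\omega)\delta_*$.*

*Proof.* Summing $\phi^*(i)\phi^T(i)=\Psi(i)-\lambda\Psi(i-1)$ gives
$$WA^HA=\Psi(n)+(1-\lambda)\sum_{i=n-L+1}^{n-1}\Psi(i)-\lambda\Psi(n-L). \tag{3}$$
The coefficients add up to $W$, and their absolute values to $W+2\lambda$. The RIP constant is thus at most $\delta(1+2/W)$. Now use $W\ge4/(\delta_*-\delta)$ and $(1-\omega)\delta_*=\delta+(\delta_*-\delta)/2$. ∎

### B. Steady-state error

**Theorem 1** (AdSP). *Let $t\ge2$ be an integer, $ts\le N$, $0<\lambda<1$ and $\delta<\sqrt{1-1/t}$. Suppose that $\delta_{ts}(\lambda,n)\le\delta$ for all $n\ge n_0$. Put $j_0=\lceil n_0/P\rceil$, and let $\nu_i$ be the maximum of $\nu(n)$ over $(i-1)P<n\le iP$. Then for every $s$-sparse $c$, every noise sequence and every $n$ with $j=\lfloor n/P\rfloor\ge j_0$, the $s$-sparse estimate of AdSP satisfies*
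$$\|c-c(n)\|\le2^{-(j-j_0)}\|c-c(j_0P)\|+\frac{200}{\omega^{5/2}}\sum_{i=j_0+1}^j2^{-(j-i)}\nu_i . \tag{4}$$
*In particular,*
$$\limsup_{n\to\infty}\|c-c(n)\|\le\frac{400}{\omega^{5/2}}\,\limsup_{n\to\infty}\nu(n). \tag{5}$$

Appendix A contains the proof. The constant in (5) does not depend on $N$, $s$ or $\lambda$, and for fixed $t,\delta$ the halving time is $P=O(\log(eN/s)/(1-\lambda))$. The numerical constants are large and have not been optimized.

A term proportional to $\nu$ is unavoidable. Indeed, $c$ without noise gives the same data as $c'$ with noise $\phi^T(n)(c-c')$, whose level is at most $\sqrt2\|c-c'\|$.

For comparison with the converse we also count bits. A *$b$-bit filter* has at most $2^b$ states and a fixed initial state. Its next state is a Borel function of $n$, the current state and $(\phi(n),y(n))$. Its estimate is a function of $n$ and the state. Computation within a step is not charged.

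**Corollary 1.** *Under the assumptions of Theorem 1, suppose also that $\|c\|\le1$ and $\sup_n\nu(n)\le\varepsilon\le1$, with $n_0$ and $\varepsilon$ known. There is a filter with*
$$O\Big(N\log\frac{eN}s\,\log\frac N{\varepsilon(1-\lambda)}\Big)$$
*bits whose error is $O(\varepsilon)$ for all $n\ge n_0+P\lceil\log_2(1/\varepsilon)\rceil$. The implied constants depend only on $t$ and $\delta$.*

### C. A bound at each instant

Bound (5) compares steady-state levels. For smaller isometry constants, the error can be compared with $\nu(n)$ at the same instant, as in (2). It suffices to give sequential hard thresholding [7] the weights of the ERIP.

Choose a block length $L_0$ and put $a=\lambda^{L_0}$. Start from $z=0$, hold $z$ fixed within each block, and at each multiple $n$ of $L_0$ set
$$z\leftarrow H_s\Big(z+\frac1{1-a}\sum_{i=n-L_0+1}^n\lambda^{n-i}\phi^*(i)\big(y(i)-\phi^T(i)z\big)\Big). \tag{6}$$
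This also has linear complexity.

**Proposition 1.** *Suppose that $\delta_{3s}(\lambda,n)\le\delta$ for $n\ge k_0L_0$. Put $\varphi=(1+\sqrt5)/2$, $\delta'=\delta(1+a)/(1-a)$ and $\kappa=\varphi\delta'$. If $\kappa<\sqrt a$, then for $n\ge k_0L_0$ the estimate (6) satisfies*
$$\|c-c(n)\|\le\kappa^{\lfloor n/L_0\rfloor-k_0}\|c-c(k_0L_0)\|+\varphi\sqrt{\frac{1+\delta'}{(1-a)(a-\kappa^2)}}\;\nu(n).$$

The proof is in Appendix B. If $\lambda\ge0.9$, one can choose $a\in[0.225,0.25]$, and the condition then holds for $\delta\le0.18$. For the example $\delta_{4s}\le0.01$, the constants reported in [1] are $C_1\approx38.6$ and $C_2\approx7.7$. With $a\in[0.45,0.5]$, Proposition 1 gives $C_1<3.4$ and $C_2=0$.

### D. Nonlinear and time-varying channels

These results hold for each individual data sequence. They therefore apply to NARMA models, whose regressors depend on past outputs and noise, on every trajectory that satisfies the ERIP.

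They also cover an $s$-sparse parameter $c_i$ that varies with time. To bound the error at time $n$, apply (4) with $c=c_n$ and with noise $\eta(i)+\phi^T(i)(c_i-c_n)$.

## IV. OPTIMALITY OF THE THRESHOLD

**Theorem 2** (Converse). *Fix an integer $t\ge2$, a number $\delta\in(\sqrt{1-1/t},1)$ and $\varepsilon>0$. There are positive constants $b,\Gamma,s_0$ with the following property. Let*
$$s\ge s_0,\qquad N\ge2ts,\qquad(1-\lambda)^{-1}\ge\Gamma s\log(eN/s).$$
*For every deterministic filter with at most $bs^2$ bits, there are a real data stream, an $s$-sparse $c$ with $\|c\|\le1$, and a positive integer $m\le(1-\lambda)^{-1}$ such that, for all $n\le e^{bs}$:*

1. *$\delta_{ts}(\lambda,n)\le\delta$ if $n\ge\Gamma/(1-\lambda)$;*
2. *$\nu(n)\le\varepsilon$;*
3. *$\|c-c(n)\|\ge1/2$ if $n$ is a multiple of $m$.*

The proof is in Appendix C. We first run the filter on a random stream unrelated to $c$. We then replace each short piece of that stream by one that leaves the filter in the same state but is consistent with $c$. The new matrices approximate those of [4], [5], which explains why the thresholds agree.

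To see the transition, take $N=2ts$, a window $(1-\lambda)^{-1}$ equal to a large multiple of $s$, and a small constant $\varepsilon$. Below $\delta_*$, Corollary 1 brings the error permanently under $1/2$ with $O(s\log s)$ bits, within $O(s)$ samples after the ERIP begins to hold. Above $\delta_*$, the same task takes $\Omega(s^2)$ bits or $e^{\Omega(s)}$ samples.

The obstruction is memory. Weighted least squares over all $s$-sparse vectors has error at most $2\nu(n)/\sqrt{1-\delta_{2s}(\lambda,n)}$ whenever $\delta_{2s}(\lambda,n)<1$, and it can be computed from $O(N^2)$ running sums.

Theorem 2 has three limits. It excludes $O(N)$-word filters only when their total number of bits is at most $bs^2$. Its regressors need not have delay-line structure. Finally, it applies to a randomized filter for each fixed value of the random bits, so it says nothing about streams chosen independently of those bits.

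## V. CONCLUSIONS

An ERIP bound below $\sqrt{1-1/t}$ at order $ts$ suffices for sparse adaptive estimation with linear complexity and a steady-state error proportional to the noise. No deterministic filter with small memory and subexponential convergence time can offer this guarantee, for all $N$ and $s$, at a larger threshold. We have not settled the boundary case $\delta=\delta_*$, the threshold for linear memory when $N\gg s^2$, or the necessity of the factor $\log(eN/s)$ in the halving time.

## APPENDIX A: PROOF OF THEOREM 1 AND COROLLARY 1

Call a matrix *admissible* if its RIP constant of order $ts$ is at most $(1-\omega)\delta_*$. Such a matrix satisfies
$$\sqrt\omega\,\|u\|\le\|Au\|\le\sqrt2\,\|u\|\quad\text{for all $2s$-sparse }u, \tag{7}$$
and the upper bound extends to $ts$-sparse $u$. Define the norm $\|h\|_\diamond=\max(\|h\|,\|h\|_1/\sqrt s)$. The first lemma rests on the polytope decomposition of Cai and Zhang [4].

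**Lemma 2.** *If $A$ is admissible and $x$ is $s$-sparse, then for all $w\in\mathbb C^N$*
$$\frac\omega2\|w-x\|_\diamond\le\frac{\|w\|_1-\|x\|_1}{\sqrt s}+\frac3\omega\|A(w-x)\|. \tag{8}$$

*Proof.* Let $h=w-x$, and let $S\supseteq\operatorname{supp}x$ have $s$ elements. Put $k=(t-1)s$ and $\alpha=\|h_{S^c}\|_1/k$. Let $T$ consist of $S$ and the $j\le k$ indices outside $S$ with $|h_i|>\alpha$. Write $a=\|h_T\|$ and $b=\|h_{S^c}\|_1/\sqrt s$.

The moduli of $h_{T^c}$ lie in the polytope $\{0\le u_i\le\alpha,\ \sum u_i\le(k-j)\alpha\}$. Its vertices have at most $k-j$ nonzero entries, all equal to $\alpha$. After restoring the phases, $h_{T^c}$ is a convex combination of $(k-j)$-sparse vectors $u$ supported on $T^c$, with $\|u\|^2\le k\alpha^2=b^2/(t-1)$.

Each $h_T+u$ is $ts$-sparse and has norm at most $\max(a,b)/\delta_*$. By (1),
$$\operatorname{Re}\langle Ah_T,A(h_T+u)\rangle\ge a^2-(1-\omega)\,a\max(a,b).$$
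Average over $u$ and use $\|Ah_T\|\le\sqrt2a$ to get
$$a\le(1-\omega)\max(a,b)+\sqrt2\|Ah\|. \tag{9}$$

Since $\|w\|_1-\|x\|_1\ge\|h_{S^c}\|_1-\|h_S\|_1$, the right side of (8) is at least $b-a+3\|Ah\|/\omega$. If $a<b$, this is at least $\omega b$ by (9). If $a\ge b$, then (9) gives $3\|Ah\|/\omega\ge2a$, so it is at least $a$. In both cases it is at least $\omega\max(a,b)$.

Finally, $\|h\|_1/\sqrt s\le a+b$ and $\|h\|\le\max(a,b)/\delta_*$, so $\|h\|_\diamond\le2\max(a,b)$. ∎

**Lemma 3.** *Suppose that all block matrices of an epoch are admissible. Let $z$ and $z^+$ be the estimates before and after the epoch, and let $\bar\nu^2=(KW)^{-1}\sum|\eta(n)|^2$, summed over the epoch. Then*
$$\|z^+-c\|\le\tfrac12\|z-c\|+110\,\omega^{-5/2}\bar\nu .$$

*Proof.* Let $A_k$ be the block matrix used in round $k$ of the loop, and let $y_k$ be the corresponding output vector divided by $\sqrt W$. Define
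$$f_k(w)=\frac{\|w\|_1}{\sqrt s}+\frac3\omega\|y_k-A_kw\| .$$
Then $-g_k/\sqrt s$ is a subgradient of $f_k$ at $w_k$ for the real inner product. Put $G=6/\omega$. By (7), any $s$ entries of $g_k$ have Euclidean norm at most $\sqrt s(3\sqrt2/\omega+1)\le G\sqrt s$. Hence all entries other than the $s$ largest have modulus at most $G$. Note that $\mu G\le1$ and $2\mu G^2=\omega/40$.

*Step 1: a potential function.* Put $\Lambda=\log(N/s)$. The function $\sigma$ is convex, $\sigma(0)=0$, and $\sigma'=1-(1-s/N)e^{-\sigma}$. For $x,x'\ge0$,
$$\sigma'(x)\le\min\Big(1,\frac sN+\sigma(x)\Big),\quad\sigma'(x+x')\le e^{x'}\sigma'(x),\quad\sigma(x)\ge(x-\Lambda)_+ . \tag{10}$$
Let $\Theta(p)=\sum_i\int_0^{|p_i|}\sigma$. Its gradient is $\sigma(p)$. As a function on $\mathbb R^2$, its $i$th summand has Hessian eigenvalues $\sigma'(|p_i|)$ and $\sigma(|p_i|)/|p_i|\le\sigma'(|p_i|)$.

Let $p_k$ be the value of $p$ at the start of round $k$, and let $u_k=\sigma(p_k)$. In Taylor's formula, bound the Hessian by $1$ on the $s$ largest entries of $g_k$, and by $e(s/N+|u_{k,i}|)$ on the others. Since $(1+e)/2<2$, this gives
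$$\Theta(p_{k+1})\le\Theta(p_k)+\mu\operatorname{Re}\langle g_k,u_k\rangle+2\mu^2G^2(s+\|u_k\|_1).$$
The last inequality in (10) gives $\Theta(p)\ge\operatorname{Re}\langle p,u\rangle-\|u\|^2/2-\Lambda\|u\|_1$ for every $u$. As $p_1=0$ and $p_{K+1}=\mu\sum g_k$, we obtain
$$\mu\sum_k\operatorname{Re}\langle g_k,u-u_k\rangle\le\frac{\|u\|^2}2+\Lambda\|u\|_1+2\mu^2G^2\sum_k(s+\|u_k\|_1). \tag{11}$$

*Step 2: comparison with a sparse vector.* Assume $R>0$. Let $x$ be $s$-sparse, and put $E_x=\|x-z\|$ and $e_x=K^{-1}\sum_k\|y_k-A_kx\|$. Take $u=\sqrt s(x-z)/R$. By the subgradient inequality and Lemma 2,
$$\frac Rs\operatorname{Re}\langle g_k,u-u_k\rangle\ge f_k(w_k)-f_k(x)\ge\frac\omega2\|w_k-x\|_\diamond-\frac6\omega\|y_k-A_kx\| .$$
Because $x-z$ is $2s$-sparse,
$$\frac Rs\|u\|_1\le\sqrt2E_x,\qquad\frac Rs\|u_k\|_1\le\|w_k-x\|_\diamond+\sqrt2E_x .$$
Multiply (11) by $R/(s\mu K)$ and collect the terms $\|w_k-x\|_\diamond$. Their average has coefficient $\omega/2-\omega/40=19\omega/40$. Also $\|H_s(w)-x\|\le2\|w-x\|$ for every $w$. Therefore
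$$\|z^+-x\|\le\frac{80}{19}\left[\frac{6e_x}{\omega^2}+\frac{E_x^2/(2R)+\sqrt2\Lambda E_x}{\mu K\omega}+\frac{R+\sqrt2E_x}{40}\right]. \tag{12}$$

*Step 3: the two cases.* Put $E=\|z-c\|$. By (7) and the triangle inequality,
$$\sqrt\omega E-\bar\nu\le R\le\sqrt2E+\bar\nu,\qquad e_c\le\bar\nu,\qquad e_z\le\sqrt2E+\bar\nu .$$

Suppose that $\bar\nu<\sqrt\omega E/2$. Then $R>\sqrt\omega E/2$. With $x=c$, the middle term in the bracket of (12) is at most $E/40$, by the choice of $K$. Hence
$$\|z^+-c\|\le\tfrac2{19}(1+2\sqrt2)E+26\,\omega^{-2}\bar\nu\le\tfrac12E+26\,\omega^{-2}\bar\nu .$$

Otherwise $E\le2\bar\nu/\sqrt\omega$, and both $R$ and $e_z$ are at most $4\bar\nu/\sqrt\omega$. If $R=0$, then $z^+=z$. If $R>0$, then (12) with $x=z$ gives $\|z^+-z\|\le104\,\omega^{-5/2}\bar\nu$. Either way, $\|z^+-c\|\le106\,\omega^{-5/2}\bar\nu$. ∎

*Proof of Theorem 1.* By Lemma 1, Lemma 3 applies to every epoch $i>j_0$. The telescoping used in (3), applied to $|\eta(n)|^2=\nu(n)^2-\lambda\nu(n-1)^2$, bounds the noise energy of epoch $i$ by $(1+2KW)\nu_i^2$. Thus $\bar\nu\le\sqrt3\,\nu_i$. Since $110\sqrt3<200$, iteration gives (4), and (5) follows. ∎

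*Proof of Corollary 1.* Start AdSP after time $n_0$ with $z=0$. Put $\xi=\xi_0\varepsilon\sqrt{(1-\lambda)/N}$, where $\xi_0$ is a small constant depending on $t,\delta$. Round the regressors, the scalar residuals in steps 1 and 3, and each new $z$ to the grid $\xi(\mathbb Z+i\mathbb Z)$.

Each block matrix changes by at most $\xi_0$ in norm, so it remains admissible by the slack in Lemma 1. Rounding a residual amounts to changing $y(n)$. Each epoch is therefore an exact epoch on a stream whose noise samples have changed by at most $\xi(1+\sqrt N)$, followed by a change of at most $\xi\sqrt s$ in $z$. By Lemma 3, the error after $j$ epochs is at most $2^{-j}+O(\varepsilon)$.

As the state, keep $z$ and all unnormalized block sums of the current epoch. These $O(KN)$ numbers determine every other variable, and they lie on grids of mesh $\xi$ or $\xi^2$. The quantities $z$, $R$, $\eta(n)$ and the entries of $\phi(n)$ are $O(1)$. Also $\|p\|_\infty\le K\sqrt s$, so $\|w_k\|_\infty=O(K)$. The stored numbers are thus bounded by a polynomial in $N/(1-\lambda)$, which gives the bit count. ∎

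## APPENDIX B: PROOF OF PROPOSITION 1

We recall the thresholding estimate of [12], [21]. Let $S\supseteq\operatorname{supp}c$ have $s$ elements, and let $T$ be the set kept by $H_s(c+e)$. Comparing the entries of $c+e$ on $S\setminus T$ and $T\setminus S$ gives $\|c_{S\setminus T}\|\le\|e_{S\setminus T}\|+\|e_T\|$. Hence
$$\|H_s(c+e)-c\|^2\le\|e_T\|^2+(\|e_{S\setminus T}\|+\|e_T\|)^2\le\varphi^2\|e_{S\cup T}\|^2 .$$

Consider the block ending at time $kL_0$, with $k>k_0$. Multiply its sample $i$ by $\sqrt{\lambda^{kL_0-i}/(1-a)}$, and call the resulting matrix and noise vector $A$ and $\eta_k$. Then
$$A^HA=\frac{\Psi(kL_0)-a\Psi((k-1)L_0)}{1-a},$$
so $A$ has RIP constant at most $\delta'$ at order $3s$. The argument of $H_s$ in (6) is $c+e$, where $e=(A^HA-I)(c-z)+A^H\eta_k$. Writing $E_k=\|c-c(kL_0)\|$, we get
$$E_k\le\kappa E_{k-1}+\varphi\sqrt{1+\delta'}\,\|\eta_k\| .$$

Let $k=\lfloor n/L_0\rfloor$. Then $(1-a)\sum_{j\le k}a^{k-j}\|\eta_j\|^2=\nu(kL_0)^2\le\nu(n)^2/a$. By the Cauchy–Schwarz inequality,
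$$\sum_{j\le k}\kappa^{k-j}\|\eta_j\|\le\frac{\nu(n)}{\sqrt{(1-a)(a-\kappa^2)}} .$$
Iterating the recursion for $E_k$ completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 2

Notation introduced here is local to this appendix. Besides Hoeffding's inequality, we use four published facts.

- **(F1)** [22] Let $\gamma$ be a standard Gaussian measure, and let $\gamma_F$ be $\gamma$ conditioned on $F$. There is a coupling of $Z\sim\gamma_F$ and $Z_0\sim\gamma$ whose mean squared Euclidean distance is at most $2\log(1/\gamma(F))$.
- **(F2)** [23, Sec. 2.1] Under a product measure on $d$ coordinates, the Hamming distance to a set $\mathcal A$ is at least $\alpha d$ with probability at most $e^{-\alpha^2d}/\mathbb P(\mathcal A)$.
- **(F3)** [24, Chs. 8–9] A standard Gaussian matrix with at most $d$ rows and columns has expected norm at most $2\sqrt d$, and its norm exceeds $4\sqrt d$ with probability at most $e^{-2d}$. Both bounds persist if prescribed entries are set to zero, by Jensen's inequality and Gaussian concentration.
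- **(F4)** [24, Ch. 9] There are real matrices with $N$ columns, $O(\zeta^{-2}k\log(eN/k))$ rows and RIP constant at most $\zeta$ at order $k$.

### A. Large Gaussian sets tolerate most rank-one shifts

Fix $B\ge1$, and let $\pi$ be the law on $\{B,-1/B\}$ with mean zero. Its variance is one. Fix $\zeta\in(0,1)$ and an integer $\ell\ge64B^8/\zeta^6$, and let $d=\ell r$.

Split $X\sim\pi^{\otimes d}$ into its first $r$ coordinates $U$ and the remaining coordinates $V$, and put
$$M=M(X)=\frac{UV^T}{\zeta\sqrt d}.$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{r\times(d-r)}$, and let $\gamma_M$ be its translate with mean $M$.

**Lemma 4.** *There is $b_1=b_1(B,\zeta,\ell)>0$ such that, for all large $r$ and every Borel set $F\subseteq\{\|Z\|\le4\sqrt d\}$ with $\gamma(F)\ge e^{-b_1d^2}$,*
$$\mathbb P\big(\gamma_{M(X)}(F)<e^{-r}\gamma(F)\big)\le e^{-b_1d}.$$

*Proof.* Define
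$$H(x)=\log\frac{\gamma_{M(x)}(F)}{\gamma(F)}=\log\int\exp\Big(\langle Z,M(x)\rangle-\tfrac12\|M(x)\|_{\rm F}^2\Big)\,d\gamma_F(Z).$$

*Step 1: the mean of $H$.* Take $(Z,Z_0)$ from (F1), and draw $U$ independently of this pair. Put
$$\theta=\frac{\|U\|}{\zeta\sqrt d}\le\frac B{\zeta\sqrt\ell},\qquad\xi=\frac{Z_0^TU}{\|U\|},\qquad\chi_i=\xi_i\mathbf 1\{B\theta|\xi_i|\le1\}.$$
The vector $\xi$ is standard Gaussian and independent of $U$. Given $(U,Z,Z_0)$, draw the $V_i$ independently, with probabilities $\pi(v)(1+\theta v\chi_i)$. Given $U$ alone, the $\chi_i$ are independent and symmetric. Hence $X=(U,V)$ has law $\pi^{\otimes d}$.

Apply the Donsker–Varadhan inequality to the law of $Z$ given $X=x$, and average over $x$. With $I$ denoting mutual information,
$$\mathbb EH\ge\mathbb E\langle Z,M\rangle-\tfrac12\mathbb E\|M\|_{\rm F}^2-I(Z;X). \tag{13}$$
The variables $Z$ and $X$ are independent given $Z_0$, so $I(Z;X)\le I(Z_0;X)=I(Z_0;V\mid U)$. For $|x|\le1$ we have $(1+x)\log(1+x)\le x+x^2/2+|x|^3/2$. The third absolute moment of $\pi$ is at most $B$, and so
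$$I(Z;X)\le\tfrac12\sum_i\mathbb E\big(\theta^2\chi_i^2+B\theta^3|\xi_i|^3\big).$$
Moreover,
$$\mathbb E\langle Z_0,M\rangle=\sum_i\mathbb E\,\theta^2\chi_i^2,\qquad\mathbb E\|M\|_{\rm F}^2=\sum_i\mathbb E\,\theta^2\xi_i^2,\qquad\xi_i^2-\chi_i^2\le B\theta|\xi_i|^3 .$$
Since $\mathbb E|\xi_i|^3<2$, these relations give
$$\mathbb E\langle Z_0,M\rangle-\tfrac12\mathbb E\|M\|_{\rm F}^2-I(Z;X)\ge-2Bd\Big(\frac B{\zeta\sqrt\ell}\Big)^3\ge-\frac r4 .$$

Next, $\|V\|\le B\sqrt d$, while $U$ has identity covariance and is independent of $Z-Z_0$. Thus
$$|\mathbb E\langle Z-Z_0,M\rangle|\le\frac B\zeta\,\mathbb E\|(Z-Z_0)^TU\|\le\frac B\zeta\sqrt{2b_1}\,d\le\frac r4,$$
provided that $b_1\le\zeta^2/(32B^2\ell^2)$. By (13), $\mathbb EH\ge-r/2$.

*Step 2: concentration.* Suppose that $x$ and $x'$ differ in at most $\alpha d$ coordinates. Then $M(x)-M(x')$ has nuclear norm at most $4B^2\sqrt{\alpha d}/\zeta$, and both matrices have Frobenius norm at most $B^2\sqrt d/\zeta$. Since $\|Z\|\le4\sqrt d$ on $F$,
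$$|H(x)-H(x')|\le C_0\sqrt\alpha\,d,\qquad C_0=20B^4/\zeta^2 . \tag{14}$$
In particular $H-\mathbb EH\le C_0d$. The set $\mathcal A=\{H\ge\mathbb EH-r/4\}$ therefore has probability at least $1/(1+4C_0\ell)$.

Take $\alpha=(4C_0\ell)^{-2}$. By (14), $H\ge-r$ within Hamming distance $\alpha d$ of $\mathcal A$. By (F2), $\mathbb P(H<-r)\le(1+4C_0\ell)e^{-\alpha^2d}$. It remains to require $b_1\le\alpha^2/2$ and to take $r$ large. ∎

### B. The parameter and the reference stream

Below, the constants in $O(\cdot)$ depend only on $t$. We choose $\zeta$ small in terms of $t,\delta,\varepsilon$, then $\ell$ and $b_1$ as in Lemma 4, then $\Gamma$ large, $b$ small and $s_0$ large.

Put $p=1-\delta_*$ and $B=\sqrt{(1-p)/p}$. Let $d=\ell r$ be the largest multiple of $\ell$ with $pd\le(1-\zeta)s$. Since $1/p=t(1+\delta_*)$, for large $s$ we have $s\le d<2ts\le N$ and $pd\ge(1-2\zeta)s$.

Let $\beta\in\{0,1\}^d$ have independent Bernoulli($p$) entries, and set
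$$c=\frac\beta{\sqrt s},\qquad\bar c=\mathbb Ec,\qquad X=\frac{\beta-p\mathbf 1}{\sqrt{p(1-p)}},\qquad h=\frac X{\sqrt d}.$$
We pad $c$ and $\bar c$ with zeros to length $N$. Then $X\sim\pi^{\otimes d}$, and $c-\bar c$ is $h$ times a scalar in $[0,1]$.

The event $\mathcal E=\{|\sum_i\beta_i-pd|\le\zeta s\}$ fails with probability at most $2e^{-\zeta^2s/t}$. On $\mathcal E$, the vector $c$ is $s$-sparse, $\|c\|\le1$ and $\|h\|^2=1+O(\zeta)$. Also, for $|T|\le ts$,
$$\|h_T\|^2\le\frac{sB^2+(t-1)sB^{-2}}d=\frac{2\delta_*}{1+\delta_*}+O(\zeta). \tag{15}$$

Partition $\{1,\dots,d\}$ into $\ell$ consecutive groups $J$ of size $r$. By (F4), fix a matrix $Y$ with $N-d$ columns and RIP constant at most $\zeta$ at order $ts$. A *frame* consists of the $m$ rows of $\sqrt{(1+\delta_*)(1-\lambda)m}\;Q$, where
$$Q=\begin{pmatrix}I_d-\zeta\mathbf Z/\sqrt d&0\\0&Y\end{pmatrix}$$
and the diagonal $r\times r$ blocks of $\mathbf Z$ vanish. The submatrices $\mathbf Z_{J,J^c}$ are the $\ell$ *pieces* of the frame. For large $\Gamma$ we have $(1-\lambda)m\le\zeta$.

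We concatenate frames and always supply the output $y(n)=\phi^T(n)\bar c$. The pieces then determine the stream. In the *reference stream*, the pieces $Z_1,Z_2,\dots$ are independent with law $\gamma$, and they are independent of $X$.

Any estimate computed from the reference stream is independent of $c$. Condition on it and project it onto $[0,s^{-1/2}]^d\times\{0\}$, which does not increase its distance to $c$. The squared distance is then a sum of $d$ independent terms in $[0,1/s]$, with mean at least $dp(1-p)/s\ge1/2$. By Hoeffding's inequality, at each time $n$ of the reference run,
$$\mathbb P\big(\|c-c(n)\|<1/2\big)\le e^{-s/(16t)} . \tag{16}$$

### C. Replacing the pieces

Suppose that piece $i$ belongs to group $J$, and let $M_i=X_JX_{J^c}^T/(\zeta\sqrt d)$. Given the state of the filter before this piece, partition $\{\|Z\|\le4\sqrt d\}$ into at most $2^{bs^2}$ *cells*, according to the state reached after the $r$ samples of the piece.

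Call a cell $F$ *good* if $\gamma_{M_i}(F)\ge e^{-r}\gamma(F)>0$, and call the piece good if $Z_i$ lies in a good cell. Cells of measure below $e^{-b_1d^2}$ have total measure at most $2^{bs^2}e^{-b_1d^2}$. The reference run is independent of $X$, so Lemma 4 applies to every other cell. Together with (F3), this gives
$$\mathbb P(\text{piece $i$ is not good})\le e^{-2d}+2^{bs^2}e^{-b_1d^2}+e^{-b_1d}. \tag{17}$$

Define new pieces in order. If $Z_i$ lies in a good cell $F$, draw $Z_i'$ from $\gamma_{M_i}$ conditioned on $F$. Otherwise put $Z_i'=Z_i$. By induction, the filter is in the same state on both streams after every piece and every frame. Hence (16) holds for the new stream at all multiples of $m$.

Condition on $X$ and on everything drawn before piece $i$. Since the cells are disjoint, every Borel set $\mathcal B$ satisfies
$$\mathbb P(\text{piece $i$ is good},\ Z_i'\in\mathcal B)=\sum_{F\text{ good}}\gamma(F)\frac{\gamma_{M_i}(F\cap\mathcal B)}{\gamma_{M_i}(F)}\le e^r\gamma_{M_i}(\mathcal B).$$
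The right side depends on the conditioning only through $X$. Iterate this over the $\ell$ pieces of a frame. Given $X$, their joint law, restricted to the event that all are good, is at most $e^d\bigotimes_i\gamma_{M_i}$.

Assemble the new pieces of the frame into $\mathbf Z'$ and their shifts into $\mathbf M$. Under $\bigotimes_i\gamma_{M_i}$, the matrix $\mathbf Z'-\mathbf M$ is standard Gaussian outside its diagonal blocks. By (F3),
$$\mathbb P\big(\text{all pieces of the frame are good},\ \|\mathbf Z'-\mathbf M\|>4\sqrt d\big)\le e^de^{-2d}=e^{-d}. \tag{18}$$

Take a union bound over $\mathcal E^c$ and over the events (16)–(18) for the first $\lceil e^{bs}\rceil$ frames. For small $b$ and large $s$, the total probability is less than one. Fix an outcome that avoids all these events. Then $\mathcal E$ holds, assertion 3 holds for the new stream, and $\|\mathbf Z'-\mathbf M\|\le4\sqrt d$ in each of these frames.

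### D. Isometry and noise of the new stream

The matrix $\zeta\mathbf M/\sqrt d$ is $hh^T$ with its diagonal blocks removed. Those blocks have norm at most $B^2/\ell\le\zeta$. In each frame, therefore,
$$\Big\|\Big(I_d-\frac{\zeta\mathbf Z'}{\sqrt d}\Big)-\Big(I_d-\frac{hh^T}{\|h\|^2}\Big)\Big\|=O(\zeta).$$
It follows that $\|Q(c-\bar c)\|=O(\zeta)$. By (15), every $ts$-sparse unit vector $z\in\mathbb C^N$ satisfies
$$1-\delta_*-O(\zeta)\le(1+\delta_*)\|Qz\|^2\le1+\delta_*+O(\zeta). \tag{19}$$

Put $a=\lambda^m=1-O(\zeta)$ and $k=\lfloor n/m\rfloor$. Number the complete frames backwards from time $n$ by $i=0,\dots,k-1$. The weights in frame $i$ lie between $a^{i+2}$ and $a^i$, and those in the incomplete frame are at most one. Thus $z^H\Psi(n)z$ is at least the left side of (19) times
$$(1-\lambda)m\,a^2\,\frac{1-a^k}{1-a},$$
and at most the right side of (19) times
$$(1-\lambda)m\Big(1+\frac1{1-a}\Big).$$
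The second factor is $1+O(\zeta)$. So is the first when $n\ge\Gamma/(1-\lambda)$ and $\Gamma\ge\log(1/\zeta)$. For these $n$ we obtain $\delta_{ts}(\lambda,n)\le\delta_*+O(\zeta)$.

Finally, the noise is $\eta(n)=\phi^T(n)(\bar c-c)$. The same upper bound on the weights gives $\nu(n)=O(\zeta)$ for all $n\le e^{bs}$. For small $\zeta$, assertions 1 and 2 follow. ∎
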